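\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cl}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\DeclareMathOperator{\osc}{osc}

\title{Symmetrization of Submodular Set Functions\\ and the Uniqueness of the Nonatomic Shapley Value}
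\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
On a finite ground set, averaging a submodular set function over all permutations gives a concave function of the cardinality. We prove an analytic counterpart. If a submodular set function on a standard Borel space is uniformly continuous with respect to a nonatomic probability measure, then suitable finite averages of its measure-preserving rearrangements converge in variation to a concave function of the measure. For $1$-Lipschitz functions, error $\eps$ is reached with $\eps^{-O(1)}$ rearrangements.

We use this to extend Shapley's uniqueness theorem to the closed linear span, in variation, of the bounded, continuous, nonatomic submodular set functions. We determine all linear maps from this space to bounded charges that commute with the automorphisms of the ground set, and show that exactly one of them preserves the total mass. The space contains the space $pNA$ of Aumann and Shapley, and also contains cut functions that cannot be approximated by any function of finitely many nonatomic measures.

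Finally, we construct an increasing Lipschitz set function with values in $[0,1]$ for which every finite average of rearrangements is at uniform distance at least $1/2$ from every difference of bounded submodular set functions.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Over a finite ground set, the submodular set functions span the space of all set functions. Over an infinite ground set, their span is much harder to understand. Lovász~\cite{Lov,Lov2} showed that a bounded submodular set function has bounded variation, so it is a difference of two increasing set functions. Bérczi, Gehér, Imolay, Lovász and Schwarcz~\cite{BGILS} proved that the two terms cannot always be chosen submodular, and that a decomposition into an increasing and a decreasing submodular function may also fail to exist. They asked whether every set function of bounded variation is at least a difference of two bounded submodular set functions. Wang, Wang and Yue~\cite{WWY} answered this in the negative. Submodular functions therefore span a proper subspace of the functions of bounded variation, and one would like to know which parts of the finite theory hold on this subspace.

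We study two of them. The first is symmetrization. In the finite case, the average of a submodular function over all permutations is a concave function of the cardinality. The infinite analogues, concave functions of a measure, are the best behaved examples in both~\cite{BGILS} and~\cite{WWY}. However, the group of measure-preserving transformations has no Haar measure. One can average over the permutations of the classes of a finite partition, as is done in~\cite{WWY}, but this only controls the function on unions of classes.

The second is the choice of a canonical charge, that is, of a finitely additive set function representing the given one. Two such charges, an upper and a lower one, are discussed in~\cite[Section 3]{BGILS}. In general, neither has the total mass of the original function. In the finite case, Shapley~\cite{Sha} proved that exactly one linear and symmetric rule preserves the total mass and gives nothing to null elements. For a submodular function, this \emph{Shapley value} is the average of the greedy vectors over all orderings.

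The infinite version of Shapley's theorem is the subject of the book of Aumann and Shapley~\cite{AS}. They showed that no value exists on the space of all functions of bounded variation. They also proved that there is a unique value on $pNA$, the closed span of the powers of nonatomic measures, and on a larger space $bv'NA$ generated by functions of a single nonatomic measure. Dubey, Neyman and Weber~\cite{DNW} classified the semivalues on $pNA$, for which preservation of the total mass is not required. We refer to Neyman~\cite{Ney} for a survey. The uniqueness theorems that we know of concern spaces built from functions of finitely many measures. The submodular functions of graph limit theory are typically not of this kind. Already the cut function of a measurable perfect matching is far from all such functions, see Example~\ref{ex:cut}.

%%%%%%%%%%%%%%%%
\subsection{Our contribution}
%%%%%%%%%%%%%%%%

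Let $(J,\cB)$ be an uncountable standard Borel space. Set functions are assumed to vanish on the empty set, and $\|\cdot\|_\var$ denotes the variation norm. Given a nonatomic probability measure $\mu$, we call a set function \emph{$\mu$-continuous} if it is uniformly continuous in the pseudometric $\mu(X\triangle Y)$. The Lipschitz property refers to the same pseudometric. A \emph{rearrangement} of $\varphi$ is a function $(\varphi\circ\theta)(X)=\varphi(\theta X)$, where $\theta$ is a $\mu$-preserving automorphism of $(J,\cB)$. Our main result is the following.

\begin{thm}\label{thm:sym}
Let $\mu$ be a nonatomic probability measure and $\varphi$ a $\mu$-continuous submodular set function. There is a continuous concave function $h$ on $[0,1]$ such that, for every $\eps>0$, some rearrangements of $\varphi$ satisfy
\[
\Bigl\|\frac1N\sum_{i=1}^N\varphi\circ\theta_i-h\circ\mu\Bigr\|_\var\le\eps .
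\]
If $\varphi$ is $1$-Lipschitz, then for every $N$ the left-hand side can be made at most $CN^{-\kappa}$, where $C,\kappa>0$ are absolute constants.
\end{thm}

The statement has the form of Dixmier's averaging theorem for operator algebras~\cite{Dix}. The difficulty is that one finite list of rearrangements has to work for all measurable sets, including those that oscillate on arbitrarily many scales.

A set function $\varphi$ is \emph{continuous} if $\varphi(X_n)\to\varphi(X)$ whenever $X_n$ increases or decreases to $X$. It is \emph{nonatomic} if adding a point to a set never changes its value. Let $\cS$ be the cone of bounded, continuous, nonatomic submodular set functions, and let $\cD$ be the closure of $\cS-\cS$ in variation. In the language of game theory, $\cD$ is the closed span of the bounded continuous nonatomic convex games. It contains $pNA$, since powers of measures are supermodular.

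A map $\Psi$ from $\cD$ to bounded charges is \emph{symmetric} if $\Psi(v\circ\theta)=(\Psi v)\circ\theta$ for every automorphism $\theta$ of $(J,\cB)$. It is \emph{efficient} if $(\Psi v)(J)=v(J)$, and \emph{positive} if $\Psi v\ge0$ for increasing $v$. A \emph{value} in the sense of~\cite{AS} is a linear map with these three properties.

\begin{thm}\label{thm:value}
There is exactly one linear, symmetric and efficient map from $\cD$ to bounded charges. It is positive, so it is the unique value on $\cD$.
\end{thm}

No continuity of the map is assumed. The existence of a value is the easy half of the theorem, and the substance lies in uniqueness. More generally, Theorem~\ref{thm:class} shows that the linear symmetric maps are parametrized by $L_\infty[0,1]$.

Our last result shows that submodularity cannot be replaced by monotonicity in Theorem~\ref{thm:sym}.

\begin{thm}\label{thm:far}
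For every nonatomic probability measure $\mu$, there is an increasing $16$-Lipschitz set function $v\colon\cB\to[0,1]$ such that every finite average of rearrangements of $v$ is at uniform distance at least $1/2$ from every difference of two bounded submodular set functions.
\end{thm}

In particular, such differences approximate $v$ no better than the constant $1/2$ does. This strengthens the answer of~\cite{WWY} to the question of~\cite{BGILS}. The Lipschitz counterexample in~\cite[Theorem 1.1]{WWY} is a continuous function of the Lebesgue measure, and hence a uniform limit of differences of bounded submodular functions.

\medskip

Section~\ref{sec:prelim} collects the tools. In Section~\ref{sec:approx} we show that $\mu$-continuous submodular functions have monotonic decompositions up to an error of small variation, which reduces our problems to the Lipschitz case. Theorems~\ref{thm:sym}, \ref{thm:value} and~\ref{thm:far} are proved in Sections~\ref{sec:sym}, \ref{sec:value} and~\ref{sec:far}, respectively.

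%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Basic notation.}
All subsets of $J$ are measurable, all partitions are finite, and $\lambda$ is the Lebesgue measure. A set function $\varphi$ is \emph{submodular} if $\varphi(X)+\varphi(Y)\ge\varphi(X\cap Y)+\varphi(X\cup Y)$ for all $X,Y$. We write
\[
\|v\|\coloneqq\sup_X|v(X)|,\qquad \|v\|_\var\coloneqq\sup\sum_{i=1}^k|v(X_i)-v(X_{i-1})|,
\]
where the second supremum is over chains $\emptyset=X_0\subseteq\dots\subseteq X_k=J$. We have $\|v\|\le\|v\|_\var$. The functions of bounded variation form a Banach space~\cite[Section 4]{AS}, which contains every bounded submodular function~\cite[Theorem 2.6]{Lov2}.

We use three standard isomorphism theorems~\cite[15.6, 17.41, 17.46]{Kec}. Any two uncountable standard Borel spaces are isomorphic. If both carry nonatomic probability measures, then the isomorphism can be chosen to preserve them. Every measure-preserving automorphism of the measure algebra of such a space is induced by a measure-preserving automorphism of the space.

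\paragraph{Continuity.}
The next lemma connects our two notions of continuity. The argument goes back to Schmeidler~\cite{Sch}.

\begin{lem}\label{lem:control}
A submodular set function belongs to $\cS$ if and only if it is $\mu$-continuous for some nonatomic probability measure $\mu$.
\end{lem}
\begin{proof}
A $\mu$-continuous function is continuous and nonatomic. It is bounded because every set splits into a bounded number of sets of small measure.

Conversely, let $\varphi\in\cS$, and let $\cC$ be the set of charges $\alpha\le\varphi$ with $\alpha(J)=\varphi(J)$. These satisfy
\[
\varphi(J)-\varphi(J\setminus Z)\le\alpha(Z)\le\varphi(Z).
\]
The greedy algorithm on finite subalgebras, together with compactness, gives $\varphi(X)=\max_{\alpha\in\cC}\alpha(X)$ for every $X$. By the displayed inequalities, $\cC$ is bounded and uniformly countably additive, and its members vanish on points. A bounded, uniformly countably additive family is uniformly absolutely continuous with respect to some finite measure~\cite[IV.9.1--2]{DS}. We may delete the point masses of this measure, add a nonatomic probability measure and normalize. The resulting $\mu$ is as required, since $|\varphi(X)-\varphi(Y)|\le\sup_{\alpha\in\cC}|\alpha|(X\triangle Y)$.
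\end{proof}

\paragraph{Multilinear extensions.}
A \emph{$\cQ$-step function} is a function $f\colon J\to[0,1]$ that is constant on the classes of the partition $\cQ$. Select each class independently, with probability equal to the value of $f$ on it, and let $Z$ be the union of the selected classes. For a set function $v$, put $F^v_\cQ(f)\coloneqq\bE\,v(Z)$. This is Owen's multilinear extension~\cite{Owe} of the finite quotient $v/\cQ$. We regard it as a polynomial in the values of $f$, write $\partial_Q$ for its partial derivatives, and omit $v$ when it is clear. Limits over $\cQ$ are taken along the directed set of partitions ordered by refinement.

\begin{lem}\label{lem:ml}
Let $\varphi$ be a bounded submodular set function.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item All second partial derivatives of $F_\cQ$ are nonpositive.
\item The value $F_\cQ(f)$ does not decrease when $\cQ$ is refined. Hence $F(f)\coloneqq\lim_\cQ F_\cQ(f)$ exists for every step function $f$, and $F(\one_X)=\varphi(X)$.
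\item If $\varphi$ is $1$-Lipschitz with respect to $\mu$, then $|\partial_QF_\cQ|\le\mu(Q)$. Thus $F_\cQ$ and $F$ are $1$-Lipschitz in $L_1(\mu)$, and $F_\cQ\to F$ uniformly on the $\cP$-step functions for each fixed $\cP$.
\item Suppose in (c) that $(J,\mu)=([0,1),\lambda)$ and that $\cP$ consists of intervals. If $\cQ_n$ divides each of them into $n$ equal intervals, then $F_{\cQ_n}\to F$ uniformly on the $\cP$-step functions.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\partial_Q^2F_\cQ=0$. For distinct classes $Q,Q'$, the derivative $\partial_Q\partial_{Q'}F_\cQ$ is an average of terms
\[
\varphi(Y\cup Q\cup Q')-\varphi(Y\cup Q)-\varphi(Y\cup Q')+\varphi(Y)\le0 .
\]
Splitting a class of probability $p$ into $Q$ and $Q'$ changes $F_\cQ(f)$ by $-p(1-p)$ times such an average. This gives (a) and (b). In (c), the derivative $\partial_QF_\cQ$ is an average of terms $\varphi(Y\cup Q)-\varphi(Y)$, and uniform convergence follows from equicontinuity.

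For (d), fix a $\cP$-step function $f$ and a refinement $\cR$ of $\cP$. Assign each $Q\in\cQ_n$ to a class $R(Q)\in\cR$ maximizing $\lambda(Q\cap R)$. Then
\[
\gamma_n\coloneqq\sum_Q\lambda(Q\setminus R(Q))\le\sum_{R\in\cR}\sum_Q\min\{\lambda(Q\cap R),\lambda(Q\setminus R)\}\to0,
\]
since measurable sets can be approximated by finite unions of intervals. Merging the intervals assigned to the same class gives a refinement $\cR_n$ of $\cP$. Using the same random choices for corresponding classes of $\cR_n$ and $\cR$, we get $F_{\cQ_n}(f)\ge F_{\cR_n}(f)\ge F_\cR(f)-\gamma_n$. So $F_{\cQ_n}(f)\to F(f)$, and equicontinuity applies again.
\end{proof}

\paragraph{Random permutations.}
For a vector $x$ with $n$ coordinates, $\bar x$ denotes their mean, and $\pi x$ is obtained by permuting them according to $\pi$. We need the following form of Azuma's inequality, due to Maurey~\cite{Mau}. Let $Z$ be a function of $N$ independent uniformly random permutations of $[n]=\{1,\dots,n\}$. If composing one of them with a transposition changes $Z$ by at most $\gamma$, then
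\begin{equation}\label{eq:azuma}
\bP(|Z-\bE Z|\ge t)\le2\exp\Bigl(-\frac{t^2}{2Nn\gamma^2}\Bigr).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate monotonic decompositions}
\label{sec:approx}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

If $\psi$ is submodular and $L$-Lipschitz, then $\psi=(\psi+L\mu)-L\mu$ is the difference of an increasing submodular function and a measure. In the terminology of~\cite{BGILS}, this is both a monotonic sum-decomposition and a monotonic diff-decomposition. We show that such functions are dense in variation.

\begin{thm}\label{thm:approx}
Let $\varphi$ be a $\mu$-continuous submodular set function and let $\eps>0$. There is a submodular set function $\psi$, Lipschitz with respect to $\mu$, such that $\|\varphi-\psi\|_\var\le\eps$.
\end{thm}
\begin{proof}
Fix $L>0$. For a bounded submodular function $\chi$, consider the infimal convolution
\[
\chi'(X)\coloneqq\inf_{Y\subseteq X}\bigl(\chi(Y)+L\mu(X\setminus Y)\bigr),
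\]
see~\cite{Lov}. Taking unions and intersections of competing sets $Y$ shows that $\chi'$ is submodular. Clearly $\chi'-L\mu$ is decreasing. If $\chi+L\mu$ is increasing, then so is $\chi'+L\mu$: for $A\subseteq B$, compare a competitor $Y\subseteq B$ with $Y\cap A$.

\begin{cl}\label{cl:conv}
If $\chi\le L\mu+\gamma$, then $0\le\chi-\chi'\le\gamma$ and $\|\chi-\chi'\|_\var\le2\gamma$.
\end{cl}
\begin{claimproof}
Put $g=\chi-L\mu$ and $e=\chi-\chi'$, so that $e(X)=g(X)-\inf_{Y\subseteq X}g(Y)\ge0$. For $A\subseteq B$ and $Y\subseteq B$ we have $g(Y)\ge g(Y\cap A)+g(Y\cup A)-g(A)$. Therefore
\[
e(B)-e(A)\le\sup_{U\subseteq B\setminus A}\bigl(g(B)-g(B\setminus U)\bigr),
\]
and the right-hand side is nonnegative. Given a chain $(X_i)$ and sets $U_i\subseteq X_i\setminus X_{i-1}$, submodularity gives
\[
\sum_i\bigl(g(X_i)-g(X_i\setminus U_i)\bigr)\le\sum_i\bigl(g(U_1\cup\dots\cup U_i)-g(U_1\cup\dots\cup U_{i-1})\bigr)\le\gamma .
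\]
So the positive increments of $e$ along any chain sum to at most $\gamma$. As $e(\emptyset)=0\le e(J)$, the claim follows.
\end{claimproof}

Since $\varphi$ is bounded and $\mu$-continuous, we can choose $L$ so that $|\varphi(X)-\varphi(Y)|\le L\mu(X\triangle Y)+\eps/6$ for all $X,Y$. The reflection $v^\circ(X)\coloneqq v(J\setminus X)-v(J)$ is an involution that preserves submodularity and variation. Put $\chi=(\varphi')^\circ$. Claim~\ref{cl:conv} gives $\|\varphi-\varphi'\|_\var\le\eps/3$ and $\chi\le L\mu+\eps/3$, and then $\|\chi-\chi'\|_\var\le2\eps/3$. The function $\chi+L\mu$ is increasing, so $\chi'$ is $L$-Lipschitz. We take $\psi=(\chi')^\circ$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Symmetrization}
\label{sec:sym}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For Theorem~\ref{thm:value} we need rearrangements that fix a prescribed set, so we prove a relative version of Theorem~\ref{thm:sym}. Let $\cP$ be a partition into $q$ classes of positive $\mu$-measure, and let $\Gamma_\cP$ be the group of $\mu$-preserving automorphisms that map each class onto itself. Define
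\[
\varphi^\cP(X)\coloneqq F\bigl(\bE[\one_X\mid\cP]\bigr).
\]
This depends only on the measures of the intersections of $X$ with the classes.

\begin{thm}\label{thm:rel}
There are absolute constants $C,\kappa>0$ with the following property. If $\varphi$ is submodular and $1$-Lipschitz, then for every $N$ there are $\theta_1,\dots,\theta_N\in\Gamma_\cP$ such that
\[
\Bigl\|\frac1N\sum_{i=1}^N\varphi\circ\theta_i-\varphi^\cP\Bigr\|_\var\le C\sqrt q\,N^{-\kappa}.
\]
\end{thm}

By the isomorphism theorem, we may assume that $(J,\mu)=([0,1),\lambda)$ and that $\cP$ consists of half-open intervals. We construct the $\theta_i$ by repeatedly dividing an interval into many parts and permuting the parts at random. This resembles the construction of expanders by iterated lifts~\cite{BL}. The conditional expectations of $\one_X$ along the resulting partitions form a martingale. Only the \emph{squared} norms of its increments have a bounded sum, so the error made in each step must be quadratic in the increment. Submodularity is what makes this possible.

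%%%%%%%%%%%%%%%%
\subsection{A smooth extension}
%%%%%%%%%%%%%%%%

Since all second derivatives of $F_\cQ$ have the same sign, smoothing in a single direction bounds the whole Hessian. Fix $0<\delta<1$ and put
\[
G(f)\coloneqq\frac\delta2\int_0^1F\bigl((1-\delta)f+\delta\tau\bigr)\,d\tau .
\]
Define $G_\cQ$ from $F_\cQ$ in the same way. By Lemma~\ref{lem:ml},
\begin{equation}\label{eq:GF}
\Bigl|\frac2\delta G(f)-F(f)\Bigr|\le\delta .
\end{equation}
The function $G_\cQ$ is affine in each variable, $G_\cQ\le G$, and parts (c) and (d) of Lemma~\ref{lem:ml} hold for $G_\cQ$ and $G$.

\begin{lem}\label{lem:grad}
To every step function $f$ one can assign a function $\nabla G(f)\colon J\to[-1,1]$, defined almost everywhere, so that
\begin{enumerate}[label=(G\arabic*)]\itemsep0em
\item $f\le g$ implies $\nabla G(f)\ge\nabla G(g)$;
\item $\|\nabla G(f)-\nabla G(g)\|_p\le\|f-g\|_p$ for $p\in\{2,\infty\}$;
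\item $|G(g)-G(f)-\langle\nabla G(f),g-f\rangle|\le\frac12\|g-f\|_2^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Classes of measure zero do not affect $G_\cQ$, and we ignore them. Let $\nabla G_\cQ(f)$ take the value $\partial_QG_\cQ(f)/\lambda(Q)\in[-1,1]$ on $Q$. Put $a_{QQ'}=-\partial_Q\partial_{Q'}G_\cQ(f)\ge0$ and $f_\tau=(1-\delta)f+\delta\tau$. Then
\[
\sum_{Q'}a_{QQ'}\le-\frac12\int_0^1\frac{d}{d\tau}(\partial_QF_\cQ)(f_\tau)\,d\tau\le\lambda(Q).
\]
Hence the derivative of $f\mapsto\nabla G_\cQ(f)$ has norm at most $1$ on $L_\infty$. The same holds on $L_2$, because the matrix $(a_{QQ'})$ is symmetric and so
\[
\sum_Q\frac1{\lambda(Q)}\Bigl(\sum_{Q'}a_{QQ'}y_{Q'}\Bigr)^2\le\sum_{Q,Q'}a_{QQ'}y_{Q'}^2\le\sum_{Q'}\lambda(Q')y_{Q'}^2 .
\]
Thus $G_\cQ$ satisfies (G1)--(G3). Fix an ultrafilter on the set of partitions that contains the set of refinements of each partition. Let $\nabla G(f)$ be the weak limit of $\nabla G_\cQ(f)$ in $L_2$ along it. The three properties pass to the limit.
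\end{proof}

%%%%%%%%%%%%%%%%
\subsection{A finite averaging lemma}
%%%%%%%%%%%%%%%%

The next lemma handles one step of the construction. It is essential that $N$ does not depend on $\eta$. We say that an event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$ with the other parameters fixed. Norms of vectors are not normalized.

\begin{lem}\label{lem:finite}
There is an absolute constant $C_0$ with the following property. Let $0<\eps\le1/2$, $N\ge\eps^{-C_0}$, $c\in[0,1]$ and $\eta>0$. For each $n$, let $H_1,\dots,H_N$ be continuously differentiable functions on $[0,1]^n$ such that
\begin{enumerate}[label=(H\arabic*)]\itemsep0em
\item $\nabla H_i$ takes values in $[-1,1]^n$, reverses the coordinatewise order, and is $1$-Lipschitz in $\|\cdot\|_\infty$;
\item $\sup_x|\bE H_i(\pi x)-H_i(\bar x\one)|=o(n)$, where $\pi$ is a uniformly random permutation.
\end{enumerate}
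Let $g_i$ be obtained from $\nabla H_i(c\one)$ by subtracting its mean from every coordinate. Then, with high probability, independent uniformly random permutations $\pi_1,\dots,\pi_N$ satisfy
\[
\Bigl|\frac1N\sum_{i=1}^N\bigl(H_i(\pi_ix)-H_i(c\one)\bigr)\Bigr|\le14\eps\|x-c\one\|_2^2+\frac\eps N\sum_{i=1}^N\|g_i\|_2^2+\eta n
\]
simultaneously for all $x\in[0,1]^n$ with $\bar x=c$.
\end{lem}
\begin{proof}
Set
\[
\beta=\eps^4,\qquad p_0=(\beta/32)^4,\qquad K=\eps^{-1}p_0^{-1/2},\qquad\alpha=\eps/(20K^2).
\]
Choose $C_0$ so that $N\ge\eps^{-C_0}$ implies $N\ge100\alpha^{-3}$. On the box $B=[-c,1-c]^n$, define
\[
R_i(y)\coloneqq H_i(c\one+y)-H_i(c\one)-\langle\nabla H_i(c\one),y\rangle .
\]
Then $\nabla R_i$ is order-reversing and $\|\nabla R_i(y)\|_\infty\le\|y\|_\infty$. In particular, $|R_i(y)|\le\|y\|_\infty\|y\|_1$. By (H2), uniformly in $y\in B$,
\begin{equation}\label{eq:mean}
|\bE R_i(\pi y)|\le|R_i(\bar y\one)|+o(n)\le\bar y^2n+o(n).
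\end{equation}

Write $d=x-c\one$. As $\bar d=0$, the average of the linear terms is $\langle g,d\rangle$, where $g=\frac1N\sum_i\pi_i^{-1}g_i$. The inner products of distinct summands of $g$ have mean zero, and they are $o(n)$ with high probability by~\eqref{eq:azuma}. In that case,
\[
|\langle g,d\rangle|\le\eps\|d\|_2^2+\frac{\|g\|_2^2}{4\eps}\le\eps\|d\|_2^2+\frac\eps N\sum_i\|g_i\|_2^2+\frac{\eta n}2 .
\]
It remains to show that, with high probability, every $d\in B$ with $\bar d=0$ satisfies
\begin{equation}\label{eq:goal}
\Bigl|\frac1N\sum_iR_i(\pi_id)\Bigr|\le13\eps\|d\|_2^2+\frac{\eta n}2 .
\end{equation}
We treat the small and the large coordinates of $d$ separately, as Kahn and Szemerédi~\cite{FKS} treat the light and heavy terms of a quadratic form.

\begin{cl}\label{cl:flat}
Fix $a>0$. With high probability, every $y\in B$ with $\|y\|_\infty\le a$ satisfies
\[
\Bigl|\frac1N\sum_iR_i(\pi_iy)\Bigr|\le(\bar y^2+5\alpha a^2)n .
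\]
\end{cl}
\begin{claimproof}
Round the coordinates of $y$ towards zero to multiples of $\alpha a$. This changes each $R_i(\pi_iy)$ by at most $\alpha a^2n$, and $\bar y^2$ by at most $2\alpha a^2$. There are at most $(1+2/\alpha)^n\le e^{2n/\alpha}$ rounded vectors. For each of them, a transposition changes $\frac1N\sum_iR_i(\pi_iy)$ by at most $4a^2/N$. By~\eqref{eq:azuma}, a deviation of $\alpha a^2n$ from the mean has probability at most $2\exp(-\alpha^2Nn/32)\le2e^{-3n/\alpha}$. The union bound and~\eqref{eq:mean} complete the proof.
\end{claimproof}

\begin{cl}\label{cl:sparse}
Fix $b\in[-c,1-c]$ and $\eta'>0$. With high probability, every $D\subseteq[n]$ with $|D|\le p_0n$ satisfies
\[
\frac1N\sum_i|R_i(b\,\pi_i\one_D)|\le\beta b^2|D|+\eta'n .
\]
\end{cl}
\begin{claimproof}
We may assume that $b\ne0$. Put $\rho_i(D)=-R_i(b\one_D)/b^2$. For either sign of $b$, the properties of $\nabla R_i$ show that $\rho_i$ is supermodular and that its marginals $\rho_i(u\mid A)\coloneqq\rho_i(A\cup\{u\})-\rho_i(A)$ lie in $[0,1]$. In particular $0\le\rho_i(D)\le|D|$, which settles the case $|D|\le\eta'n$. Consider a size $m=pn$ with $\eta'\le p\le p_0$.

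We first bound the average marginal at an arbitrary set $A$ with $|A|<m$. Let $W$ be a uniformly random set of size $w=\lceil\sqrt p\,n\rceil$. Supermodularity, the bound on the marginals and~\eqref{eq:mean} give
\[
\frac wn\sum_{u\notin A}\rho_i(u\mid A)\le\bE\rho_i(A\cup W)\le\bE\rho_i(W)+m\le\frac{w^2}n+pn+o(n).
\]
For large $n$, uniformly in $p$ and $A$, the sum on the left is therefore at most $3\sqrt p\,n$. So the average of $\rho_i(u\mid A)$ over $u\notin A$ is at most $4\sqrt p$.

Let $D'$ be a uniformly random set of size $m$, and expose its elements one by one. With $z=p^{-1/4}$ we have $z^t\le1+tz$ for $t\in[0,1]$, and hence
\[
\bE z^{\rho_i(D')}\le(1+4p^{1/4})^m\le e^{\beta m/8}\le p^{-\beta m/8}.
\]
For a fixed $D$ of size $m$, independence and Markov's inequality yield
\[
\bP\Bigl(\sum_i\rho_i(\pi_iD)>\beta Nm\Bigr)\le p^{\beta Nm/8}\le p^{3m}.
\]
There are at most $(e/p)^m$ such sets $D$, and $(ep^2)^m\le2^{-m}$. Summing over $m\ge\eta'n$ proves the claim.
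\end{claimproof}

For $a>0$, let $d^a$ be obtained from $d$ by replacing the coordinates of absolute value greater than $a$ by zero. Put
\[
C_a=\{u\mid a/2<|d_u|\le a\},\quad D_a=\{u\mid|d_u|>\eps a\},\quad b_a^+=\min\{a,1-c\},\quad b_a^-=-\min\{a,c\}.
\]
Note that $C_a\subseteq D_a$. The next claim is deterministic, and so it also applies to every permutation of $d$.

\begin{cl}\label{cl:layer}
For every $d\in B$ and every $R\in\{R_1,\dots,R_N\}$,
\[
|R(d^a)-R(d^{a/2})|\le2\eps a^2|C_a|+\eps^{-1}\bigl(|R(b_a^+\one_{D_a})|+|R(b_a^-\one_{D_a})|\bigr).
\]
\end{cl}
\begin{claimproof}
Let $y$ lie on the segment between $d^{a/2}$ and $d^a$, and write $b=b_a^+$ and $D=D_a$. We show that
\begin{equation}\label{eq:layer}
\sum_{u\in C_a}\max\{0,-\partial_uR(y)\}\le\eps a|C_a|+\frac{|R(b\one_D)|}{\eps a}.
\end{equation}
If $b\le\eps a$, then $b=1-c$ and $y\le b\one$, so $-\partial_uR(y)\le\eps a$ for all $u$. Otherwise let $z=(b-\eps a)\one_D$. Then $y\le z+\eps a\one\in B$, so $-\partial_uR(y)\le\eps a-\partial_uR(z)$. As $z\ge0$, we have $\nabla R(z)\le0$ and $R(z)\le0$. Integrating the gradient from $z$ to $b\one_D$ gives
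\[
\eps a\sum_{u\in D}\bigl(-\partial_uR(z)\bigr)\le R(z)-R(b\one_D)\le|R(b\one_D)|,
\]
which proves~\eqref{eq:layer}. The same argument for the function $y\mapsto R(-y)$ on $-B$ bounds the positive parts of the derivatives, with $b_a^-$ in place of $b_a^+$. The claim follows, because $d^a-d^{a/2}$ is supported on $C_a$ and has coordinates of absolute value at most $a$.
\end{claimproof}

We now prove~\eqref{eq:goal}. Let $\sigma=\|d\|_2/\sqrt n\le1$. If $\sigma\le\eta/2$, then $|R_i(\pi_id)|\le\|d\|_1\le\eta n/2$. So assume that $\sigma>\eta/2$.

Let $\mathcal A$ be the finite set of integer powers of $2$ in $[K\eta/2,2K]$. With high probability, Claim~\ref{cl:flat} holds for all $a\in\mathcal A$, and Claim~\ref{cl:sparse} holds for all the corresponding $b_a^\pm$ with $\eta'=\eps\eta/(4|\mathcal A|)$. Choose $a_0\in\mathcal A$ with $K\sigma\le a_0<2K\sigma$. Then
\[
R_i(\pi_id)=R_i(\pi_id^{a_0})+\sum_{a\in\mathcal A,\ a_0<a\le1}\bigl(R_i(\pi_id^a)-R_i(\pi_id^{a/2})\bigr).
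\]
Since $\bar d=0$, the mean of $d^{a_0}$ has absolute value at most $\sigma^2/a_0\le\sigma/K$. By Claim~\ref{cl:flat}, the average over $i$ of the first term has absolute value at most $(K^{-2}+20\alpha K^2)\sigma^2n\le2\eps\|d\|_2^2$.

For $a>a_0$ we have $|D_a|\le\sigma^2n/(\eps a)^2\le p_0n$, so Claim~\ref{cl:sparse} applies to $D_a$. Moreover,
\[
\sum_aa^2|C_a|\le4\|d\|_2^2\qquad\text{and}\qquad\sum_aa^2|D_a|\le\tfrac43\eps^{-2}\|d\|_2^2 .
\]
By Claims~\ref{cl:sparse} and~\ref{cl:layer}, the remaining terms contribute at most
\[
8\eps\|d\|_2^2+\tfrac83\beta\eps^{-3}\|d\|_2^2+2\eps^{-1}|\mathcal A|\eta'n\le11\eps\|d\|_2^2+\eta n/2 .
\]
This proves~\eqref{eq:goal} and the lemma.
\end{proof}

%%%%%%%%%%%%%%%%
\subsection{Constructing the rearrangements}
%%%%%%%%%%%%%%%%

Fix $0<\eps\le1/2$ and $N\ge\eps^{-C_0}$. A \emph{stage} consists of a partition $\cR$ of $[0,1)$ into half-open intervals and of bijections $T_1,\dots,T_N$ of $[0,1)$, each of which is a translation on every class of $\cR$. We write $T_if=f\circ T_i^{-1}$.

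To \emph{split} a class $Q\in\cR$, we divide it into $n\ge2$ equal intervals $Q_1,\dots,Q_n$, and modify each $T_i$ by permuting the images $T_iQ_1,\dots,T_iQ_n$. This does not change $T_if$ for an $\cR$-step function $f$, so we keep the notation $T_i$. For $g\in L_2$, put
\[
\osc_Ag\coloneqq\min_t\int_A(g-t)^2\,d\lambda .
\]

\begin{lem}\label{lem:step}
Given a stage, a class $Q\in\cR$ and $\eta>0$, one can split $Q$ so that the new partition $\cR'$ and the new maps have the following properties.
\begin{enumerate}[label=(S\arabic*)]\itemsep0em
\item If $f'$ is an $\cR'$-step function and $f=\bE[f'\mid\cR]$, then
\[
\Bigl|\frac1N\sum_i\bigl(G(T_if')-G(T_if)\bigr)\Bigr|\le14\eps\|f'-f\|_2^2+\frac\eps N\sum_i\osc_{T_iQ}\nabla G(T_if)+\eta .
\]
\item $\sum_{u=1}^n\osc_{T_iQ_u}\nabla G(T_if)\le\eta$ for every $i$ and every $\cR$-step function $f$.
\end{enumerate}
\end{lem}
\begin{proof}
By (G2), the functions $\nabla G(T_if)$ in (S2) form a compact subset of $L_2$. Hence (S2) holds for all large $n$, whatever the permutations are.

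For (S1), first fix an $\cR$-step function $f$, and let $c$ be its value on $Q$. For $x\in[0,1]^n$, let $f_x$ be equal to $x_u$ on $Q_u$ and to $f$ outside $Q$. Using the maps $T_i$ before modification, define
\[
H_i(x)\coloneqq\frac n{\lambda(Q)}G(T_if_x).
\]
By (G3), $\partial_uH_i(x)$ is the mean of $\nabla G(T_if_x)$ over $T_iQ_u$. This gives (H1). It also shows that the vector $g_i$ of Lemma~\ref{lem:finite} satisfies $\frac{\lambda(Q)}n\|g_i\|_2^2\le\osc_{T_iQ}\nabla G(T_if)$.

To check (H2), let $\xi_1,\dots,\xi_n$ be independent uniform samples from the coordinates of $x$. As $H_i$ is concave in each variable, $\bE H_i(\xi)\le H_i(\bar x\one)$. Let $\cQ_n$ divide every interval of $T_i\cR$ into $n$ equal intervals. Since $G_{\cQ_n}\le G$ is affine in each variable, Lemma~\ref{lem:ml}(d) gives, uniformly in $x$,
\[
\bE H_i(\xi)\ge\frac n{\lambda(Q)}G_{\cQ_n}(T_if_{\bar x\one})=H_i(\bar x\one)-o(n).
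\]
The $\ell_1$-distance between the sorted versions of $\xi$ and $x$ is
\[
\int_0^1\bigl|\#\{u\mid\xi_u>t\}-\#\{u\mid x_u>t\}\bigr|\,dt,
\]
which has expectation at most $\sqrt n$. Applying the same random permutation to both sorted vectors, we obtain $|\bE H_i(\pi x)-\bE H_i(\xi)|\le\sqrt n$. This proves (H2).

Choose the permutations at random and multiply the conclusion of Lemma~\ref{lem:finite} by $\lambda(Q)/n$. We see that, with high probability, (S1) holds with error $\eta/2$ for all $f'$ whose conditional expectation lies in a given finite set. Take this set to be a $\gamma$-net of the $\cR$-step functions in the supremum norm. Any $f'$ can be changed by at most $\gamma$ in $L_1$, keeping its values in $[0,1]$, so that its conditional expectation becomes a nearest point of the net. By (G2) and the Lipschitz property of $G$, both sides of (S1) change by $O(\gamma)$, with an absolute constant. It remains to choose $\gamma$ small and then $n$ large.
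\end{proof}

\begin{lem}\label{lem:unif}
There are $\theta_1,\dots,\theta_N\in\Gamma_\cP$ with $\bigl\|\frac1N\sum_i\varphi\circ\theta_i-\varphi^\cP\bigr\|\le52\sqrt\eps$.
\end{lem}
\begin{proof}
Let $\delta=\sqrt\eps$. Start from $\cP_0=\cP$ and the identity maps. In round $m=0,1,\dots$, split the classes $Q$ of $\cP_m$ one after the other by Lemma~\ref{lem:step}, and call the resulting partition $\cP_{m+1}$. Choose the errors $\eta_Q$ so that their sum over all rounds is at most $\eps$.

Let $X$ be a union of classes of $\cP_M$, and put $f_m=\bE[\one_X\mid\cP_m]$. We add up (S1) over all splittings in the first $M$ rounds. For the splitting of $Q$, we use the conditional expectations $f_Q$ and $f'_Q$ of $\one_X$ just before and just after it. The differences $f'_Q-f_Q$ are orthogonal, so
\[
\sum_Q\|f'_Q-f_Q\|_2^2=\sum_m\|f_{m+1}-f_m\|_2^2\le1 .
\]

\begin{cl}
For every $i$, we have $\sum_Q\osc_{T_iQ}\nabla G(T_if_Q)\le10$.
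\end{cl}
\begin{claimproof}
Round $0$ contributes at most $1$, since $|\nabla G|\le1$. For $m\ge1$, let $f_m^-$ and $f_m^+$ be the pointwise minimum and maximum of $f_{m-1},f_m,f_{m+1}$. If $Q\in\cP_m$, then at each point $f_Q$ agrees with $f_m$ or with $f_{m+1}$. By (G1),
\[
|\nabla G(T_if_Q)-\nabla G(T_if_{m-1})|\le\nabla G(T_if_m^-)-\nabla G(T_if_m^+).
\]
The right-hand side does not depend on $Q$, and the sets $T_iQ$ with $Q\in\cP_m$ are disjoint. Using (G2), and (S2) from round $m-1$, we get
\begin{align*}
\sum_{Q\in\cP_m}\osc_{T_iQ}\nabla G(T_if_Q)
&\le2\sum_{Q\in\cP_m}\osc_{T_iQ}\nabla G(T_if_{m-1})+2\|f_m^+-f_m^-\|_2^2\\
&\le2\sum_{Q\in\cP_{m-1}}\eta_Q+4\|f_m-f_{m-1}\|_2^2+4\|f_{m+1}-f_m\|_2^2 .
\end{align*}
The sum over $m\ge1$ is at most $2\eps+8\le9$.
\end{claimproof}

Since $T_if_0=f_0$, telescoping gives $\bigl|\frac1N\sum_iG(\one_{T_iX})-G(f_0)\bigr|\le14\eps+10\eps+\eps$. By~\eqref{eq:GF},
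\begin{equation}\label{eq:unif}
\Bigl|\frac1N\sum_i\varphi(T_iX)-\varphi^\cP(X)\Bigr|\le2\delta+\frac{50\eps}\delta=52\sqrt\eps .
\end{equation}

The set $T_iX$ does not change in later rounds. Thus $X\mapsto T_iX$ is a measure-preserving Boolean homomorphism on the algebra generated by all the $\cP_m$, and it fixes the classes of $\cP$. Its domain and its range are dense in the measure algebra, because the lengths of the intervals tend to zero. It therefore extends to an automorphism of the measure algebra. Realizing this by a point map on each class of $\cP$ gives $\theta_i\in\Gamma_\cP$. Both $\varphi$ and $\varphi^\cP$ are Lipschitz, so~\eqref{eq:unif} extends to all measurable sets.
\end{proof}

%%%%%%%%%%%%%%%%
\subsection{From uniform distance to variation}
%%%%%%%%%%%%%%%%

For a refinement $\cQ$ of $\cP=\{P_1,\dots,P_q\}$, put $\varphi^\cP_\cQ(X)\coloneqq F_\cQ(\bE[\one_X\mid\cP])$. Then $\varphi^\cP_\cQ(X)=p(\nu(X))$, where $\nu$ is the vector of the measures $\nu_j(X)=\mu(X\cap P_j)/\mu(P_j)$, and $p$ is a polynomial with $p(0)=0$. By Lemma~\ref{lem:ml}, on $[0,1]^q$ we have $|\partial_jp|\le\mu(P_j)$, and $\nabla p$ is order-reversing. Hence $\varphi^\cP_\cQ$ is submodular, and so is its uniform limit $\varphi^\cP$.

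\begin{lem}\label{lem:var}
Let $\chi$ be submodular and let $\psi$ be either $\varphi^\cP_\cQ$ or $\varphi^\cP$. If $\|\chi-\psi\|\le\gamma$ with $0<\gamma<1$, then $\|\chi-\psi\|_\var\le13\sqrt{q\gamma}$. In particular, $\varphi^\cP_\cQ\to\varphi^\cP$ in variation.
\end{lem}
\begin{proof}
Variation is lower semicontinuous under pointwise limits, so it suffices to treat $\psi=p\circ\nu$. Let $r=\lceil\sqrt{q/\gamma}\,\rceil$. Any chain can be refined so that it contains sets $\emptyset=Y_0\subseteq\dots\subseteq Y_r=J$ with $\sum_j\nu_j(Y_k)=qk/r$. Put $y_k=\nu(Y_k)$.

Consider the steps of the chain between $Y_{k-1}$ and $Y_k$ on which $\chi-\psi$ increases, and let $U$ be the union of the sets added in these steps. By submodularity, the increments of $\chi$ in these steps sum to at most
\[
\chi(Y_{k-1}\cup U)-\chi(Y_{k-1})\le2\gamma+\langle\nabla p(y_{k-1}),\nu(U)\rangle .
\]
The corresponding increments of $\psi$ sum to at least $\langle\nabla p(y_k),\nu(U)\rangle$. Every coordinate of $\nu(U)$ is at most $q/r$. So the positive increments of $\chi-\psi$ along the whole chain sum to at most
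\[
2r\gamma+\frac qr\sum_{k=1}^r\sum_{j=1}^q\bigl(\partial_jp(y_{k-1})-\partial_jp(y_k)\bigr)\le2r\gamma+\frac{2q}r\le6\sqrt{q\gamma}.
\]
The absolute values of the negative increments sum to at most $6\sqrt{q\gamma}+\gamma$. For the last assertion, take $\chi=\varphi^\cP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
For $N$ larger than an absolute constant, apply Lemma~\ref{lem:unif} with $\eps=N^{-1/C_0}$, and then Lemma~\ref{lem:var}. This gives $\kappa=1/(4C_0)$. Smaller $N$ are covered by the choice of $C$, as a $1$-Lipschitz function has variation at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
For $\cP=\{J\}$ we have $\varphi^\cP=h\circ\mu$, where $h(t)=F(t\one)$ is concave. The Lipschitz case is thus Theorem~\ref{thm:rel}. In general, Theorem~\ref{thm:approx} gives a Lipschitz submodular $\psi$ with $\|\varphi-\psi\|_\var\le\eps/3$. The random sets defining $F_\cQ(t\one)$ for different values of $t$ can be coupled to form a chain, so $\|\varphi^\cP-\psi^\cP\|_\var\le\eps/3$. As $\eps$ is arbitrary, $h$ is a uniform limit of continuous functions. Rearrangements that achieve error $\eps/3$ for $\psi$ achieve error $\eps$ for $\varphi$.
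\end{proof}

The paper~\cite{BGILS} shows that the terms of a monotonic sum-decomposition cannot be bounded by any universal multiple of $\|\varphi\|$. After averaging, and up to a small error, the factor $1$ suffices.

\begin{cor}
Let $\varphi\ge0$ be a $\mu$-continuous submodular set function and let $\eps>0$. Some finite average of rearrangements of $\varphi$ equals $\varphi_1+\varphi_2+e$, where $\varphi_1$ is increasing submodular, $\varphi_2$ is decreasing submodular, $\|\varphi_1\|,\|\varphi_2\|\le\|\varphi\|$ and $\|e\|_\var\le\eps$.
\end{cor}
\begin{proof}
We have $0\le h\le\|\varphi\|$. Following~\cite[Section 2]{BGILS}, let $t_0$ maximize $h$, and take $\varphi_1=h(\min\{\mu,t_0\})$ and $\varphi_2=h(\max\{\mu,t_0\})-h(t_0)$.
\end{proof}

\begin{rem}
Continuity cannot be omitted from Theorem~\ref{thm:sym}. Let $\varphi$ be the $0$--$1$ valued charge given by an ultrafilter of the measure algebra. Each of its rearrangements is concentrated on sets of arbitrarily small measure. So every finite average of them takes both values $0$ and $1$ on sets of measure $1/2$.
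\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Symmetric assignments of charges}
\label{sec:value}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section, an \emph{assignment} is a linear symmetric map from $\cD$ to bounded charges. We first describe a family of assignments, and then show that there are no others.

%%%%%%%%%%%%%%%%
\subsection{Weighted Shapley formulas}
%%%%%%%%%%%%%%%%

For $g\in L_\infty[0,1]$ and a union $S$ of classes of $\cQ$, put
\[
(\Psi_{g,\cQ}v)(S)\coloneqq\int_0^1g(t)\sum_{Q\in\cQ,\ Q\subseteq S}\partial_QF^v_\cQ(t\one)\,dt .
\]
For $g=1$ this is Owen's formula~\cite{Owe} for the Shapley value of $v/\cQ$. Defining values through finite quotients goes back to Kannai~\cite{Kan}, and the weights $g$ are those of~\cite{DNW}. For an increasing submodular function on a finite set, the gradients at $t=0$ and $t=1$ are the upper and lower charges of~\cite{BGILS}.

\begin{lem}\label{lem:exist}
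The limit $(\Psi_gv)(S)\coloneqq\lim_\cQ(\Psi_{g,\cQ}v)(S)$ exists for all $v\in\cD$ and $S\in\cB$, and $\Psi_g$ is an assignment. If $\mu$ is a nonatomic probability measure and $p$ is a polynomial with $p(0)=0$, then $\Psi_g(p\circ\mu)(J)=\int_0^1gp'$.
\end{lem}
\begin{proof}
Give the classes of $\cQ$ independent uniform arrival times in $[0,1]$, and consider the chain they generate. Then $\partial_QF^v_\cQ(t\one)$ is the expected increment of $v$ caused by $Q$, given that $Q$ arrives at time $t$. Hence
\begin{equation}\label{eq:norm}
|(\Psi_{g,\cQ}v)(S)|\le\|g\|_\infty\|v\|_\var .
\end{equation}
By Lemma~\ref{lem:control} and Theorem~\ref{thm:approx}, it suffices to prove convergence when $v$ is submodular and $1$-Lipschitz. Let $a_\cQ(t)=\sum_{Q\subseteq S}\partial_QF_\cQ(t\one)\in[-1,1]$. By Lemma~\ref{lem:ml}(a),
\[
a_\cQ(t+s)\le\frac{F_\cQ(t\one+s\one_S)-F_\cQ(t\one)}s\le a_\cQ(t)\qquad(0\le t<t+s\le1).
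\]
For $y\le1-s$, the integral of the middle term over $[0,y]$ is thus within $2s$ of $\int_0^ya_\cQ$, and it converges by Lemma~\ref{lem:ml}(c). As $s$ is arbitrary, $\int_0^ya_\cQ$ converges for every $y<1$. Indicators of such intervals span a dense subspace of $L_1$, so $\int_0^1ga_\cQ$ converges.

The limit is linear in $v$, additive in $S$, and bounded by~\eqref{eq:norm}. It is symmetric because automorphisms preserve the refinement order. Finally, for $v=p\circ\mu$, the law of large numbers gives $F^v_\cQ(t\one)\to p(t)$. The derivatives of these functions of $t$ are uniformly bounded, so they converge weakly to $p'$.
\end{proof}

%%%%%%%%%%%%%%%%
\subsection{Uniqueness}
%%%%%%%%%%%%%%%%

Call a subset of an uncountable set $A\in\cB$ \emph{balanced} in $A$ if both it and its complement in $A$ are uncountable. Any two balanced sets are related by an automorphism of $A$. Every uncountable subset of $A$ is a disjoint union of two balanced sets, and every countable subset is a difference of two nested balanced sets. So a charge on $A$ that vanishes on balanced sets is zero.

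\begin{lem}\label{lem:auto}
Every assignment $\Psi$ is continuous in the variation norm.
\end{lem}
\begin{proof}
Say that $v$ \emph{ignores} $A$ if $v(X)=v(X\setminus A)$ for all $X$. Suppose that $v\in\cD$ ignores an uncountable set $A$. By symmetry, $\Psi v$ takes the same value on all balanced subsets of $A$. Such a set is a disjoint union of two others, so this value is zero. Hence $\Psi v$ vanishes on all subsets of $A$.

By Lemma~\ref{lem:control}, each $v\in\cD$ ignores the null sets of some nonatomic probability measure: take a convex combination of the countably many measures occurring in an approximating sequence. So $v$ ignores a balanced subset of $J$.

If $\Psi$ is not continuous, choose $v_n\in\cD$ with $\|v_n\|_\var\le2^{-n}$ and $\|\Psi v_n\|_\var\ge n$. Fix disjoint uncountable sets $J_1,J_2,\dots$. After applying automorphisms, we may assume that $v_n$ ignores $J\setminus J_n$. Let $v=\sum_nv_n\in\cD$. The charge $\Psi v_n$ vanishes outside $J_n$, and $\Psi(v-v_n)$ vanishes inside $J_n$. Therefore $\|\Psi v\|_\var\ge n$ for every $n$, a contradiction.
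\end{proof}

\begin{thm}\label{thm:class}
Every linear symmetric map from $\cD$ to bounded charges equals $\Psi_g$ for a unique $g\in L_\infty[0,1]$.
\end{thm}
\begin{proof}
Let $\Psi$ be an assignment, $\mu$ a nonatomic probability measure, and $p$ a polynomial with $p(0)=0$. We start with the classical argument of~\cite{AS,DNW}. The charge $\Psi(p\circ\mu)$ is invariant under $\mu$-preserving automorphisms. Its value on a set of measure $t\in(0,1)$ is therefore a bounded additive function of $t$, and hence linear in $t$. Additivity extends this to sets of measure $0$ and $1$. So $\Psi(p\circ\mu)=\ell(p)\mu$, and by symmetry $\ell(p)$ does not depend on $\mu$.

We have $\|p\circ\mu\|_\var=\int_0^1|p'|$. By Lemma~\ref{lem:auto}, there is a unique $g\in L_\infty[0,1]$ with $\ell(p)=\int_0^1gp'$ for all $p$. The previous paragraph also applies to $\Psi_g$. So, by Lemma~\ref{lem:exist}, the assignment $\Delta=\Psi-\Psi_g$ vanishes on all powers of nonatomic measures. Expanding $(s\nu_1+t\nu_2)^k$ for $s,t>0$, we see that $\Delta$ vanishes on all polynomials without constant term in two nonatomic measures $\nu_1,\nu_2$.

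Let $\varphi$ be submodular and Lipschitz with respect to a nonatomic probability measure $\mu$, and let $S$ be balanced in $J$. Adding nonatomic measures on $S$ and on $J\setminus S$ to $\mu$, and rescaling $\mu$ and $\varphi$, we may assume that $0<\mu(S)<1$ and that $\varphi$ is $1$-Lipschitz. Put $\cP=\{S,J\setminus S\}$. For $\theta\in\Gamma_\cP$, symmetry gives $\Delta(\varphi\circ\theta)(S)=(\Delta\varphi)(S)$. As $\Delta$ is continuous, Theorem~\ref{thm:rel} and Lemma~\ref{lem:var} yield
\[
(\Delta\varphi)(S)=(\Delta\varphi^\cP)(S)=\lim_\cQ(\Delta\varphi^\cP_\cQ)(S)=0 .
\]
Hence $\Delta\varphi=0$. By Lemma~\ref{lem:control} and Theorem~\ref{thm:approx}, these functions $\varphi$ span a dense subspace of $\cD$, so $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
If $\Psi_g$ is efficient, then $\int_0^1gp'=p(1)$ for all polynomials with $p(0)=0$, so $g=1$. Conversely, $(\Psi_{1,\cQ}v)(J)=F^v_\cQ(\one)-F^v_\cQ(0)=v(J)$. If $v$ is increasing, then $\partial_QF^v_\cQ\ge0$, so $\Psi_1v\ge0$.
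\end{proof}

The next example shows that $\cD$ is not contained in any space generated by functions of finitely many nonatomic measures, such as $pNA$ or $bv'NA$.

\begin{ex}\label{ex:cut}
Let $\sigma$ be the rotation of $[0,1)$ by $1/2$. The cut function $\varphi(X)=\lambda(X\triangle\sigma X)$ belongs to $\cS$. Let $\mu_1,\dots,\mu_k$ be finite nonatomic measures, and put $I=[0,1/2)$. By Lyapunov's convexity theorem, some $A\subseteq I$ satisfies $\mu_j(A)=\mu_j(I)/2$ and $\mu_j(\sigma A)=\mu_j(\sigma I)/2$ for all $j$. Each $\mu_j$ takes the same value on $A\cup\sigma A$ and on $A\cup\sigma(I\setminus A)$, while $\varphi$ takes the values $0$ and $1$. So $\varphi$ is at uniform distance at least $1/2$ from every function of $\mu_1,\dots,\mu_k$.
\end{ex}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General increasing set functions}
\label{sec:far}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Without submodularity, a Lipschitz set function can detect how the martingale of a set evolves, and finitely many rearrangements cannot hide this.

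\begin{proof}[Proof of Theorem~\ref{thm:far}]
We may assume that $(J,\mu)=([0,1),\lambda)$. For $n\ge0$, let $E_n$ be the conditional expectation onto the dyadic intervals of length $2^{-n}$. Let $\Lambda(t)$ be the distance of $t$ from $\{0,1/2,1\}$, and put
\[
w(X)\coloneqq\sup_n\int\Lambda(E_n\one_X)\,d\lambda .
\]
The function $w$ is $1$-Lipschitz, so $w+\lambda$ is increasing. Let $v(X)$ be the point of $[0,1]$ nearest to $8w(X)+8(\lambda(X)-1/2)$. Then $v$ is increasing and $16$-Lipschitz, and $v(\emptyset)=0$.

Let $\bar v=\frac1N\sum_iv\circ\theta_i$ be an average of rearrangements. Denote by $Z_\cQ$ a uniformly random union of classes of $\cQ$. If $\chi$ is a difference of bounded submodular functions, then $\lim_\cQ\bE\chi(Z_\cQ)$ exists by Lemma~\ref{lem:ml}(b). To prove $\|\bar v-\chi\|\ge1/2$, it is thus enough to show that every partition has refinements $\cQ$ with $\bE\bar v(Z_\cQ)$ arbitrarily close to $1$, and refinements with $\bE\bar v(Z_\cQ)$ arbitrarily close to $0$.

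Let $E_n^i$ be the conditional expectation onto the preimages under $\theta_i$ of the dyadic intervals of length $2^{-n}$, and let $\cP_n$ be the common refinement of these $N$ partitions. Then $w(\theta_iX)=\sup_n\int\Lambda(E^i_n\one_X)\,d\lambda$, and $E_n^if\to f$ in $L_1$ for every $f\in L_1$. Fix $0<\eps<1$, and refine the given partition to $\cR=\{R_1,\dots,R_k\}$ with $\lambda(R_j)\le\eps$ for all $j$.

\smallskip\noindent\emph{Values close to $1$.}
Choose $n$ so that $\|E_n^if-f\|_1\le\eps$ for all $i$ and all $\cR$-step functions $f$. Choose a set $B$ that takes a quarter of the measure of every class of the common refinement of $\cR$ and $\cP_n$. Let $\cQ$ consist of the sets $R_j\cap B$ and $R_j\setminus B$, and put $Z=Z_\cQ$ and $f=\bE[\one_Z\mid\cR]$. Then $E^i_n\one_Z=E_n^if$, so $w(\theta_iZ)\ge\int\Lambda(f)\,d\lambda-\eps$. The values of $f$ on the classes of $\cR$ of positive measure are independent and uniform in $\{0,1/4,3/4,1\}$. Hence $\int\Lambda(f)\,d\lambda$ and $\lambda(Z)$ have means $1/8$ and $1/2$, and variances at most $\eps$. It follows that $\bE\bar v(Z)\ge1-24\sqrt\eps$.

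\smallskip\noindent\emph{Values close to $0$.}
Fix an integer $r\ge\eps^{-2}$ and put $n_0=0$. For $j=1,\dots,k$, divide $R_j$ into $r$ parts, each taking the fraction $1/r$ of the measure of $R_j\cap A$ for every $A\in\cP_{n_{j-1}}$. Then choose $n_j>n_{j-1}$ so that $\|E_n^i\one_Y-\one_Y\|_1\le\eps/k$ for all $i$, all $n\ge n_j$ and all unions $Y$ of these parts. Let $\cQ$ consist of all the parts. Put $Z=Z_\cQ$, let $\xi_j$ be the fraction of the parts of $R_j$ that are selected, and write
\[
z_j=\one_{Z\cap R_j}-\tfrac12\one_{R_j},\qquad\zeta=\sum_j|\xi_j-\tfrac12|\,\lambda(R_j).
\]
Then $\one_Z=\frac12+\sum_jz_j$, $|\lambda(Z)-\frac12|\le\zeta$ and $\bE\zeta\le\eps$.

Fix $i$ and $n$. If $n_j\le n$, then $\|E_n^iz_j-z_j\|_1\le3\eps/(2k)$. If $n\le n_{j-1}$, then $\|E_n^iz_j\|_1=|\xi_j-\frac12|\lambda(R_j)$. At most one index $j$ falls under neither case, and for it $\|E_n^iz_j\|_1\le\eps/2$. So $E_n^i\one_Z$ is within $2\eps+\zeta$ in $L_1$ of the function $\frac12+\sum_{j\colon n_j\le n}z_j$, which takes its values in $\{0,1/2,1\}$. Therefore $w(\theta_iZ)\le2\eps+\zeta$, and $\bE\bar v(Z)\le32\eps$.
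\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and open problems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Symmetrization and Shapley's uniqueness theorem hold for all set functions on a finite set. We showed that on a standard Borel space they remain true for bounded, continuous, nonatomic submodular set functions, while symmetrization fails for increasing Lipschitz ones. Three questions remain.
\medskip

1. \textbf{The rate of symmetrization.} Our exponent $\kappa$ is very small. The eigenvalue bounds for random regular graphs suggest $1/2$ as a benchmark. \emph{Can the uniform error for $1$-Lipschitz submodular functions be made $O(N^{-1/2})$?}
\medskip

2. \textbf{The span without closure.} A value on $\cS-\cS$ that is continuous in variation extends to a linear, symmetric and efficient map on $\cD$, so it agrees with $\Psi_1$. The proof of Lemma~\ref{lem:auto}, however, uses the completeness of $\cD$. \emph{Is every value on $\cS-\cS$ continuous?}
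\medskip

3. \textbf{Describing the space.} By Theorem~\ref{thm:far}, an increasing Lipschitz set function need not belong to $\cD$. \emph{Is there an intrinsic description of $\cD$, comparable to the description of differences of increasing functions by bounded variation?}

\end{document}
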